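# ENERGY BLOW-UP IN THE HYBRID PROXIMAL POINT ALGORITHM FOR QUADRATIC FUNCTIONALS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Huang and Liou proved that the values of a convex functional $f$ along their hybrid proximal point iterates tend to the minimum when $\partial f$ is bounded. We drop this hypothesis and study $f(x)=\frac12\|A^{1/2}x\|^2$, where $A$ is a positive self-adjoint operator with compact inverse on an infinite-dimensional Hilbert space and the proximal parameter is constant. The values are bounded for every smooth starting point in the domain of $e^{\omega(A)}$ if and only if $\omega$ grows at least linearly along the spectrum. In particular, the Dirichlet integral on an interval is unbounded along the iterates of some entire function. For suitable smooth starting points, the values exceed any prescribed subexponential sequence infinitely often.

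*Mathematics Subject Classification*: 47J25, 47H05, 65K10, 90C25.

*Key words and phrases*: Hybrid proximal point algorithm, Convergence of values, Unbounded subdifferential, Analytic vector, Dirichlet integral.

## 1. INTRODUCTION

Let $f$ be a lower semicontinuous proper convex function on a real Hilbert space $H$, and suppose that it attains its minimum $f^*$. The proximal point algorithm $x_{n+1}=(I+\lambda_n\partial f)^{-1}x_n$ of Martinet [10] and Rockafellar [13] never increases $f$. Güler [7] showed that $f(x_n)-f^*=O(1/n)$ when $\inf\lambda_n>0$, but that the iterates may fail to converge strongly. Solodov and Svaiter [14] restored strong convergence with a projection step which goes back to Haugazeau [8]; see also [2] and [5, Theorem 5.3]. The exact form of their *hybrid proximal point algorithm* is

$$\begin{aligned}
\tilde x_n&=(I+\lambda_n\partial f)^{-1}x_n,\\
H_n&=\{v\in H:\langle v-\tilde x_n,x_n-\tilde x_n\rangle\le0\},\\
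W_n&=\{v\in H:\langle v-x_n,x_0-x_n\rangle\le0\},\\
x_{n+1}&=P_{H_n\cap W_n}x_0,\qquad n=0,1,2,\dots.
\end{aligned}\tag{1}$$

Kamimura and Takahashi [9] extended this scheme to Banach spaces. Ceng, Huang and Liou [4] added a constraint set and a relatively nonexpansive mapping. Both of their algorithms reduce to (1) when the constraint set is a whole Hilbert space and the mapping is the identity. Their Theorems 3.2 and 3.3 have two conclusions: (i) the iterates converge strongly, and (ii) $f(x_n)\to f^*$, *provided that $\partial f$ is bounded*.

This proviso excludes the energy functionals of elliptic problems on $L^2$. We ask how much of (ii) survives for their basic model,

$$f(x)=\tfrac12\|A^{1/2}x\|^2,\qquad \partial f=A,\tag{2}$$

where $A$ is an unbounded positive self-adjoint operator with compact inverse. One might expect a smooth starting point to be enough. It is enough for the conjugate gradient method, as Caruso and Michelangeli [3, Theorem 2.4] proved.

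We show that it is not enough for (1), and we find the exact regularity that keeps the energy bounded. Let $\lambda_n$ be constant.

* If $x_0$ lies in the domain of $e^{rA}$ for some $r>0$, that is, if $x_0$ is an analytic vector of $A$ in the sense of Nelson [11], then $\{f(x_n)\}$ is bounded. If this holds for every $r$, then $f(x_n)\to0$ (Theorem 3.1).
* If $\omega(a)/a\to0$, however slowly, then the domain of $e^{\omega(A)}$ contains a smooth $x_0$ with $\limsup f(x_n)=\infty$. All the iterates are smooth, and they converge strongly to the minimizer. We obtain the corresponding threshold for each norm $\|A^{s/2}x\|$ with $0<s\le1$ (Theorem 4.8).
* Given $\epsilon_n\to0$, some smooth $x_0$ gives $f(x_n)\ge e^{\epsilon_nn}$ for infinitely many $n$ (Theorem 4.9).

These statements hold for every such $A$ and every value of the parameter. Only the starting point is constructed.

The closest earlier lower bounds known to us are those of Pang [12, §7], who showed that Haugazeau's algorithm for intersections of convex sets can converge slowly. We know of no earlier analysis of (1) in the energy norm of an unbounded operator.

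In our construction the iterates are held in an unstable zigzag for about $N$ steps. This amplifies an exponentially small high-frequency component. We then arrange that the two half-spaces in (1) become almost parallel, which raises that component to size $N^{-1/2}$ for one step. The next step returns to the zigzag, and the process is repeated at a higher frequency. The steering uses nested paths, an elementary case of the method of covering relations [15], together with the Hex theorem [6]. The scalar map that governs the zigzag is a variant of Boole's transformation [1].

## 2. PRELIMINARIES

Throughout, $A$ is self-adjoint with $A\ge a_*I$ for some $a_*>0$. The functional $f$ is given by (2) on $\mathcal D(A^{1/2})$ and equals $+\infty$ elsewhere. Its only minimizer is $0$. A vector is *smooth* if it belongs to $C^\infty(A)=\bigcap_m\mathcal D(A^m)$.

In (1) we have $x_1=\tilde x_0$ and $0\in H_n$. Induction and the variational characterization of the projection give $0\in W_n$. Hence the algorithm is well defined and

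$$\|x_n\|^2\le\langle x_n,x_0\rangle.\tag{3}$$

Multiplying $x_0$ by a positive number multiplies all iterates by that number.

Write $u=x_0$, $x=x_n$, $x^+=x_{n+1}$ and $B=I-(I+\lambda_nA)^{-1}$, and put

$$p=u-x,\quad g=Bx,\quad \kappa=\frac{\langle g,p\rangle}{\|p\|^2},\quad h=g-\kappa p,\quad \nu=\frac{\|g\|^2}{\|h\|^2},\quad \mu=1-\nu\kappa.$$

We call the step from $x$ *regular* if $p\ne0$, $h\ne0$ and $\mu>0$.

**Lemma 2.1.** (A case of Haugazeau's formula [8]). *For a regular step,*

$$x^+=x-\nu h=(1-\mu)u+\mu x-\nu g,\qquad \langle x^+,g\rangle=\langle x,g\rangle-\|g\|^2>0.\tag{4}$$

*Proof.* Since $h\perp p$ and $\langle h,g\rangle=\|h\|^2$, the point $x-\nu h$ lies on the boundaries of both $W_n$ and $H_n$. The vector $u-(x-\nu h)=\mu p+\nu g$ is a positive combination of their outer normals, so this point is the projection of $u$. Finally, $\langle x,g\rangle-\|g\|^2=\langle(I-B)x,Bx\rangle>0$. ∎

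It follows that the starting points for which the steps from $x_1,\dots,x_{n-1}$ are regular form an open subset of $H$. On this set $x_1,\dots,x_n$ and the coefficients of these steps depend continuously on $x_0$.

A *path* is a continuous map defined on a compact interval, and a *subpath* is its restriction to a compact subinterval. A continuous real function on a path *runs from $\alpha$ to $\beta$* if it takes these values at the two ends and stays between them. We shall often use the following fact: if the function takes a value $\le\alpha$ and a value $\ge\beta>\alpha$, then it runs from $\alpha$ to $\beta$ on some subpath.

**Lemma 2.2.** (A consequence of the Hex theorem; see Gale [6]). *Let $K_0$ and $K_1$ be disjoint compact subsets of a rectangle $Q$ which contain its bottom and top sides, respectively. Then some path in $Q\setminus(K_0\cup K_1)$ joins the left side to the right side.*

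*Proof.* Divide $Q$ into an $m\times m$ grid of closed cells of diameter less than $\frac12\operatorname{dist}(K_0,K_1)$. Colour a cell black if it meets $K_0\cup K_1$, and white otherwise. By the Hex theorem, there is a chain of touching black cells from bottom to top or a chain of touching white cells from left to right. The size of the cells excludes the first alternative. ∎

## 3. A BOUNDEDNESS THEOREM

In this section $A^{-1}$ need not be compact, and the parameters may vary.

**Theorem 3.1.** *Let $\lambda_n\ge\lambda>0$ and $b=\lambda a_*/(1+\lambda a_*)$. Then each iterate of (1) has the form $x_n=\pi_n(A)x_0$ with $\pi_n$ bounded. If $r,s>0$ and $x_0\in\mathcal D(e^{rA^s})$, then*

$$\limsup_{n\to\infty}\|A^{s/2}x_n\|^2\le\frac{13\|x_0\|^2}{rb^3}.$$

*In particular, $\{f(x_n)\}$ is bounded if $x_0\in\mathcal D(e^{rA})$ for some $r>0$, and $f(x_n)\to0$ if this holds for every $r>0$.*

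*Proof.* Once an iterate is $0$, all later ones are $0$. We therefore assume that $\|x_0\|=1$ and that no iterate vanishes. Put

$$p_n=x_0-x_n,\quad B_n=I-(I+\lambda_nA)^{-1},\quad g_n=B_nx_n,\quad E_n=1-\|p_n\|^2.$$

Then $bI\le B_n\le I$, and (3) gives $\|x_n\|^2\le E_n\le2\|x_n\|$.

The optimality conditions for the projection provide $\mu_n,\nu_n\ge0$ such that

$$p_{n+1}=\mu_np_n+\nu_ng_n,\qquad \langle p_{n+1}-p_n,g_n\rangle\ge\|g_n\|^2,\qquad \langle p_{n+1}-p_n,p_n\rangle\ge0,$$

with equality in the last relation if $\mu_n>0$. Hence $\|p_{n+1}-p_n\|\ge\|g_n\|$ and

$$E_n-E_{n+1}\ge\langle p_{n+1}-p_n,p_{n+1}\rangle\ge\max\{1,\nu_n\}\|g_n\|^2\ge\tfrac14b^2\max\{1,\nu_n\}E_n^2.$$

Without the factor $\nu_n$, this is the usual estimate for Haugazeau's method; compare [12, Theorem 4.8]. Dividing by $E_nE_{n+1}$ and summing, we obtain

$$E_n\to0,\qquad \sum_{l<n}\nu_l\le\frac4{b^2E_n}.\tag{5}$$

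For $n\ge1$ we have $\|p_n\|\ge\|p_1\|\ge b$. If $\mu_n>0$, then $(1-\mu_n)\|p_n\|^2=\nu_n\langle g_n,p_n\rangle$, so $|1-\mu_n|\le\nu_n/b$. Thus $|1-\mu_n|+\mu_n+\nu_n\le1+3\nu_n/b$ in all cases. Since

$$x_1=(I+\lambda_0A)^{-1}x_0,\qquad x_{n+1}=(1-\mu_n)x_0+(\mu_nI-\nu_nB_n)x_n,$$

induction and (5) give $x_n=\pi_n(A)x_0$ with $|\pi_n|\le\exp(12/(b^3E_n))$.

Now split the spectrum of $A^s$ at $T_n=13/(rb^3E_n)$. The function $te^{-2rt}$ decreases for $t\ge T_n$, so

$$\|A^{s/2}x_n\|^2\le T_nE_n+T_n\exp\Big(-\frac2{b^3E_n}\Big)\|e^{rA^s}x_0\|^2.$$

The first term equals $13/(rb^3)$, and the second tends to $0$. ∎

## 4. BLOW-UP THEOREMS

From now on $H$ is infinite-dimensional, $A^{-1}$ is compact and $\lambda_n=\lambda$. Let $\{e_i\}$ be an orthonormal basis with $Ae_i=a_ie_i$, so that $a_i\to\infty$. Up to the end of Proposition 4.6 we take $\lambda=1$ and put

$$D=(I+A)^{-1},\qquad B=I-D.$$

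In this part, the iterates associated with a nonzero vector $v$ are those started at $u=v/\|v\|$. We consider only iterates $x_n$, $n\ge1$, reached from $x_1$ by regular steps. A superscript $+$ denotes the value of a quantity at the next iterate.

We first introduce coordinates. Let $V$ be spanned by $k+1\ge2$ basis vectors and let $u\in V$ be a unit vector. The iterates remain in $V$. Let $P$ be the orthogonal projection onto $V\cap u^\perp$, and write

$$B^{-1}u=(1+\sigma)u+\zeta,\qquad \sigma=\langle A^{-1}u,u\rangle,\qquad \zeta=PA^{-1}u.$$

By (3) and (4), each iterate has a unique representation

$$x=\tau(B^{-1}u+y),\qquad \tau>0,\quad y\perp u,\qquad\text{and then}\quad g=\tau(u+By).\tag{6}$$

Let $\delta_1\ge\dots\ge\delta_k>0$ be the eigenvalues of $PD$ on $V\cap u^\perp$, with orthonormal eigenvectors $w_j$. Put

$$\beta_0=0,\qquad \beta_j=1-\delta_j,\qquad y_j=\langle y,w_j\rangle,\qquad \zeta_j=\langle\zeta,w_j\rangle\qquad(1\le j\le k).$$

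From $\langle Bw_j,B^{-1}u\rangle=0$ we get

$$(1+\sigma)\langle Bw_j,u\rangle=-\beta_j\zeta_j.\tag{7}$$

For a regular step define

$$q=\tau/\tau^+,\qquad m(\beta)=q(\nu\beta-\mu),\qquad \varphi=q\mu-1.$$

The components of (4) along $u$ and $w_j$ give

$$(1+\sigma)(\tau-\tau^+)=\nu\langle h,u\rangle=\nu\langle h,x\rangle,\tag{8}$$

$$y_j^+=-m(\beta_j)y_j+\varphi\zeta_j.\tag{9}$$

Let $m_n$ and $\varphi_n$ refer to the step from $x_n$, and define polynomials by

$$Z_1(\beta)=\frac{\beta}{\langle Du,u\rangle}-1,\qquad Z_{n+1}=m_nZ_n+(-1)^n\varphi_n.$$

Since $x_1=u-Bu$, it follows from (7) and (9) that the coordinates at time $n$ are

$$y_j(n)=(-1)^{n-1}Z_n(\beta_j)\zeta_j.\tag{10}$$

The following property will ensure that a newly added frequency is not cancelled:

$$Z_n(\beta_k)>0\quad\text{and}\quad Z_n'>0\ \text{ on }[\beta_k,1].\tag{M}$$

**Lemma 4.1.** *Property* (M) *is preserved by a regular step for which $m(\beta_k)Z_n(\beta_k)>|\varphi|$. In particular, it is preserved if $m(\beta_k)|y_k|>|\varphi\zeta_k|$.*

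*Proof.* The hypothesis gives $Z_{n+1}(\beta_k)>0$, and $m>0$ on $[\beta_k,1]$. On this interval $Z_{n+1}'=mZ_n'+q\nu Z_n>0$. ∎

Let $\eta>0$ be a sufficiently small absolute constant. We call $u\in V$ *admissible* if the $\delta_j$ are distinct and

$$\|D|_V\|\le\eta,\qquad \|\zeta\|<5\sigma,\qquad \sum_j|\zeta_j|/\delta_j<\eta.\tag{11}$$

Then $\sigma\le2\eta$ and $\|\zeta\|\le\eta^2$. For an iterate with $y\ne0$ put

$$\rho=\langle By,y\rangle^{1/2},\quad \Delta=\frac{\langle Dy,y\rangle}{\|y\|^2},\quad \Theta=\Delta+\sigma\tau,\quad X=\sum_j|\zeta_jy_j|,\quad \Psi=\frac1{\|y\|}\sum_j\frac{|\zeta_jy_j|}{\delta_j}.$$

For admissible $u$ we have $0\le\Psi\le\eta$. We call the iterate *moderate* if $\tau\le\eta$ and $\frac13\le\rho\le3$. In the next three lemmas $u$ is admissible, and the implied constants are absolute. In particular, they do not depend on $k$ or $\eta$.

**Lemma 4.2.** *The step from a moderate iterate is regular, and the following hold:*

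(i) *$1\le1/\tau^+-1/\tau\le11$, $\varphi=O(\tau)$, and $\frac1{10}\le m(\beta)\le10$ for $1-\eta\le\beta\le1$.*

(ii) *$\log(\rho\rho^+)=-\sigma\tau-\Theta\rho^2+O(\eta\Theta+X)$.*

(iii) *$\Theta^+=\Theta(1+O(\eta))$ and $X^+=O(X+\eta\Theta)$.*

(iv) *$\Psi^+\le\Psi-X/4+O(\eta\Theta)$.*

*Proof.* Both $x/\tau$ and $g/\tau$ equal $u+y+O(\eta)$. Also $p=u+O(\eta)$ and $\|y\|=\rho+O(\eta)$. Therefore

$$\kappa=\tau(1+O(\eta)),\quad h=\tau(y+O(\eta)),\quad \nu=1+\rho^{-2}+O(\eta),\quad \mu=1+O(\tau).$$

So the step is regular. By (8),

$$q=1+\tau(1+\rho^2+O(\eta)),\qquad m(\beta)=\rho^{-2}+O(\eta)\quad(1-\eta\le\beta\le1).\tag{12}$$

This proves (i). Below we use $\Theta=O(\eta)$, $X=O(\eta)$ and $\tau\|\zeta\|\le5\Theta$.

Substituting (6) in the second identity of (4) gives

$$-\langle y^+,By\rangle=1-\sigma(q-1)-q\big(\rho^2-\|By\|^2-2\langle By,u\rangle\big).$$

Here $|\langle By,u\rangle|\le X$ by (7), and $\rho^2-\|By\|^2=\sum_j\beta_j\delta_jy_j^2-\langle By,u\rangle^2$. Thus

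$$-\langle y^+,By\rangle=1-\sigma\tau-\Theta\rho^2+O(\eta\Theta+X).$$

By (9),

$$y^++m(1)y=q\nu PDy+\varphi\zeta,\tag{13}$$

and this vector has squared norm $O(\eta\Theta)$. Decomposing $y^+$ along and orthogonally to $y$ in the inner product $\langle B\cdot,\cdot\rangle$, we find $(\rho\rho^+)^2=\langle y^+,By\rangle^2+O(\eta\Theta)$. This proves (ii).

By (9) and (12),

$$\sum_j\delta_j(y_j^+)^2=\rho^{-4}(1+O(\eta))\sum_j\delta_jy_j^2+O(\eta\tau\|\zeta\|),\qquad \|y^+\|^2=\rho^{-4}\|y\|^2(1+O(\eta)).$$

Hence $\Delta^+=\Delta+O(\eta\Theta)$. Also $X^+\le10X+O(\tau\|\zeta\|^2)$, and (iii) follows.

The inner product of (13) with $y$ gives $\|y^+\|\ge m(1)\|y\|(1-O(\Theta))$. Since $\mu>0$, we have $m(\beta_j)\le(1-\delta_j)m(1)$. Consequently

$$\sum_j\frac{|\zeta_jy_j^+|}{\delta_j}\le m(1)\big(\|y\|\Psi-X\big)+O(\eta\tau\|\zeta\|).$$

Dividing by $\|y^+\|$ and using $\Psi\le\eta$ and $\|y\|\le4$, we obtain (iv). ∎

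With an absolute constant $K$ to be chosen in the next proof, put

$$G=\frac{\log\rho}{\log2+K\Psi}.$$

A path in $V\setminus\{0\}$ *crosses at time $n$* if its normalized points are admissible, the steps from $x_1,\dots,x_{n-1}$ are regular, $\tau_n\le\eta$ along the path, and $G_n$ runs from $-1$ to $1$.

**Lemma 4.3.** *If $\Gamma$ crosses at time $n$, then $x_n,x_{n+1},x_{n+2}$ are moderate on $\Gamma$. Moreover, $G_{n+2}>1$ at one end and $G_{n+2}<-1$ at the other. Consequently there are nested subpaths $\Gamma=\Gamma_n\supset\Gamma_{n+2}\supset\cdots$ such that $\Gamma_l$ crosses at time $l$ and $x_n,\dots,x_{l+2}$ are moderate on $\Gamma_l$.*

*Proof.* If $K\eta$ is small, $|G|\le1$ implies $0.49\le\rho\le2.01$. By Lemma 4.2(ii), $\rho^+=\rho^{-1}+O(\eta)$ and $\rho^{++}=\rho+O(\eta)$, so the three iterates are moderate. Two applications of Lemma 4.2 give an absolute constant $C_0$, independent of $K$, such that

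$$\big|\log\rho^{++}-\log\rho-\Theta(\rho^2-\rho^{-2})\big|\le C_0(\eta\Theta+X),\qquad \Psi^{++}\le\Psi-X/4+C_0\eta\Theta.$$

If $G=\pm1$, then $\pm(\rho^2-\rho^{-2})\ge15/4$. Hence

$$\pm\log\rho^{++}-\log2-K\Psi^{++}\ge\big(\tfrac{15}4-C_0(K+1)\eta\big)\Theta+\big(\tfrac K4-C_0\big)X.$$

Take $K=4C_0$ and then $\eta$ small. The right-hand side is then positive. ∎

For an index $r$ with $y_r\ne0$, put $R^{(r)}=\|(y_1,\dots,y_{r-1})\|/|y_r|$. Thus $R^{(1)}=0$.

**Lemma 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma\le\beta_r-\beta_{r-1}$ and $R=R^{(r)}$. Suppose that $x_n,\dots,x_{l-1}$ are moderate and satisfy $\|(y_1,\dots,y_r)\|\ge\frac14$. Suppose also that $y_r(n)\ne0$ and $\tau_n(2+R_n)\le c_0\gamma$. Then $m(\beta_r)|y_r|>|\varphi\zeta_r|$ in each of these steps, and*

$$R_l\le\max\{R_n,1\},\qquad R_l\le\Big(\frac{R_n}{\tau_n}+\frac2{c_0\gamma}\Big)\tau_l.$$

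*Proof.* Since $1/|y_r|\le4(1+R)$, there is an absolute constant $C\ge11$ such that

$$F:=\frac{|\varphi|\,\|\zeta\|}{m(\beta_r)|y_r|}\le C\tau(1+R).$$

Put $c_0=1/(8C)$ and suppose that $\tau(1+R)\le c_0\gamma$. Then $F\le\gamma/8$, which gives the first assertion and $y_r^+\ne0$. For $j<r$ we have $0<m(\beta_j)\le m(\beta_r)-q\nu\gamma\le(1-\gamma)m(\beta_r)$. By (9),

$$R^+\le\frac{(1-\gamma)R+F}{1-F}\le(1-\gamma/2)R+2C\tau.$$

As $2C\tau\le\gamma/4$, we get $R^+\le\max\{R,1\}$. Since $\tau$ decreases, the inequality $\tau(1+R)\le c_0\gamma$ holds at every step. Finally, $q\le1+\gamma/8$ gives $R^+/\tau^+\le(1-\gamma/4)R/\tau+4C$, and the last assertion follows. ∎

We call a path *good* if, for some $n$, it crosses at time $n$ and all its points satisfy (M) at time $n$, together with

$$y_k(n)\ne0,\qquad \tau_n(2+R_n^{(k)})\le c_0(\beta_k-\beta_{k-1}).$$

**Lemma 4.5.** *There is a good path in the span of two basis vectors.*

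*Proof.* Fix $j$ with $d=(1+a_j)^{-1}\le\eta$. Consider the path $e_i+t(a_j/a_i)e_j$, $\frac13\le t\le3$. As $i\to\infty$, uniformly in $t$,

$$a_i\sigma\to1,\quad a_i\langle Du,u\rangle\to1,\quad a_i\zeta\to te_j,\quad \delta_1\to d,\quad \tau_1\to0.$$

Hence the points are admissible for large $i$, and (M) holds at time $1$. By (10), $\rho_1\to(1-d)^{3/2}t$. Thus some subpath crosses at time $1$, and it is good. ∎

Now fix an infinite set $\Lambda$ of indices and positive integers $N_i$, $i\in\Lambda$, such that

$$N_i/\log a_i\to\infty,\qquad N_i/a_i\to0.\tag{14}$$

**Proposition 4.6.** *Let $\Gamma$ be a good path in $V$. There is $\theta>0$ such that, for every sufficiently large $i\in\Lambda$, there are a good path $\Gamma^*$ in $V\oplus\mathbb Re_i$ and an integer $n^*\in[N_i,2N_i]$ with these properties:*

(i) *Every point of $\Gamma^*$ has the form $v+ce_i$ with $v\in\Gamma$ and $0\le c\le e^{-\theta N_i}$.*

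(ii) *On $\Gamma^*$, the steps from $x_1,\dots,x_{n^*}$ are regular and $\langle x_{n^*},e_i\rangle^2>\theta/N_i$.*

*Proof.* Choose $\gamma>0$ with $2\gamma\le\min\{\delta_k,\beta_k-\beta_{k-1}\}$ on $\Gamma$. Let $c_1\le c_0/3$ be a small absolute constant. By Lemmas 4.1–4.4, after passing to a subpath we may assume that, for some large $n$, the following hold on $\Gamma$:

* $x_n$ is moderate and (M) holds at time $n$;
* $R_n^{(k)}\le\frac12$ and $\tau_n\le c_1\gamma/2$;
* $G_n>1$ at one end and $G_n<-1$ at the other.

We keep $\Gamma$, $n$ and $\gamma$ fixed, and write $a,e,N$ for $a_i,e_i,N_i$. Let $L$ be a large number, to be fixed in Step 5. In the rest of this proof, the constants in $O(\cdot)$ and $\asymp$ may depend on $\Gamma,n,\gamma$, but not on $L$ or $i$. Each assertion is made for all $i$ that are sufficiently large in terms of $L$, and $o(1)$ refers to $i\to\infty$ with $L$ fixed. All estimates are uniform over the starting points concerned.

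**Step 1. Adding the new frequency.** Put $\bar c=e^{-\gamma N/4}$. By (14), $a\bar c\to0$. Let $Q$ be the parameter rectangle of the points $v+ce$, where $v$ runs along $\Gamma$ and $0\le c\le\bar c$. We use the coordinates of $V\oplus\mathbb Re$, in which the last index is $k+1$.

For $c=0$, the operator $PDP$ on this space has the eigenvalues $\delta_1,\dots,\delta_k,(1+a)^{-1},0$. Changing $c$ perturbs it by $O(\bar c)$. Hence $\delta_j$ and $w_j$ change by $o(1)$ for $j\le k$, while

$$\delta_{k+1}=(1+a)^{-1}+O(\bar c),\qquad w:=w_{k+1}=\pm e+o(1).$$

Let $u_V$ be the component of $u$ in $V$. From $Dw-\delta_{k+1}w=\langle Dw,u\rangle u$ and $w\perp u$ we obtain

$$\langle Dw,u\rangle\big\langle(D|_V-\delta_{k+1})^{-1}u_V,u_V\big\rangle+\langle w,e\rangle\langle u,e\rangle=0.$$

Since $\langle Dw,u\rangle=-\langle Bw,u\rangle$, this and (7) give

$$|\zeta_{k+1}|\asymp c,\qquad |\zeta_{k+1}|/\delta_{k+1}=o(1).\tag{15}$$

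Thus all points of $Q$ are admissible. By continuity and (15), $x_n$, $Z_n$ and $G_n$ differ by $o(1)$ from their values at $c=0$. So $G_n>1$ on one lateral side of $Q$ and $G_n<-1$ on the other. Throughout $Q$ we have $R_n^{(k)}\le1$, $\tau_n\le c_1\gamma$, $Z_n'>0$ on $[\beta_k,1]$, and

$$Z_n(\beta_{k+1})\ge Z_n(\beta_k)=|y_k(n)/\zeta_k|\ge1.\tag{16}$$

In particular (M) holds in the enlarged space. Put $\varepsilon_l=|y_{k+1}(l)|$. Then $\varepsilon_n\asymp c$.

**Step 2. Amplifying it to size $LN^{-1/2}$.** Let $N'\in\{N,N+1\}$ have the parity of $n$. Let $Q'$ be the set of points of $Q$ for which $x_n,\dots,x_{N'}$ are moderate. This set is compact, and $\varepsilon^*=\max_{n\le l\le N'}\varepsilon_l$ is continuous on it.

Consider a point of $Q'$ with $\varepsilon^*\le2LN^{-1/2}$. Lemma 4.4 applies with $r=k$, and gives

$$\tfrac18\le|y_k(l)|\le4,\qquad R_l^{(k)}=O(\tau_l)\qquad(n\le l\le N').$$

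Suppose that (16) holds at time $l<N'$. For $\beta=\beta_k,\beta_{k+1}$ we then have

$$Z_{l+1}(\beta)=m_l(\beta)Z_l(\beta)(1+O(\tau_l)),$$

with an absolute implied constant. Also $m_l(\beta_{k+1})\ge(1+\gamma)m_l(\beta_k)$, because $\beta_{k+1}-\beta_k\ge\gamma$. For small $c_1$, the ratio $Z_l(\beta_{k+1})/Z_l(\beta_k)$ is therefore multiplied by at least $1+\gamma/2$. It follows that (16) persists, and so does (M) by Lemma 4.1. By (10),

$$\varepsilon_{N'}\ge\tfrac1{32}(1+\gamma/2)^{N'-l}\varepsilon_l\qquad(n\le l\le N').\tag{17}$$

Since $(1+\gamma/2)^N\bar c\to\infty$, such a point cannot lie on the top side $c=\bar c$. On the bottom side we have $\varepsilon^*=0$. Hence the compact sets

$$K_0=\{c=0\}\cup\big(Q'\cap\{\varepsilon^*\le LN^{-1/2}\}\big),\qquad K_1=\{c=\bar c\}\cup\big(Q'\cap\{\varepsilon^*\ge2LN^{-1/2}\}\big)$$

are disjoint. Lemma 2.2 gives a path between the lateral sides which avoids both. It has a subpath crossing at time $n$. By Lemma 4.3, it has a further subpath $\Gamma'\subset Q'$ crossing at time $N'$. By (17) and Lemma 4.2(i), at time $N'$ the points of $\Gamma'$ satisfy (M) and

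$$\tau\asymp N^{-1},\qquad \varepsilon\asymp LN^{-1/2},\qquad y_j=O(\tau)\quad(j<k).\tag{18}$$

**Step 3. Making $y_k$ almost vanish.** Choose $w_k$ continuously along $\Gamma'$, and write

$$t=y_k,\qquad \delta=\delta_k,\qquad \beta=\beta_k,\qquad \chi=\langle Bw_k,u\rangle.$$

Then $\gamma\le\delta\le\eta$, and $|\chi|\le\eta\delta$ by (7) and (11).

Suppose that an iterate satisfies (M), (18) and $\frac12\sqrt\delta\le|t|\le2/\sqrt\delta$. Then $g/\tau=(1+\chi t)u+\beta tw_k+o(1)$ and $p=u+o(1)$. Using (8), we get

$$\nu=1+\frac{(1+\chi t)^2}{\beta^2t^2}+o(1),\qquad \mu=1+O(\tau),\qquad q=1+O(\tau).$$

So the step is regular, $\varphi=O(\tau)$ and $m(\beta_{k+1})\asymp1$. By (9), (15) and Lemma 4.1, the next iterate satisfies (M) and (18), with new constants. We shall use this only a bounded number of times. Moreover,

$$t^+=\delta t-\frac{(1+\chi t)^2}{\beta t}+o(1),$$

and hence

$$\big|-tt^+-(\beta^{-1}-\delta t^2)\big|\le4\eta\delta|t|,\qquad \big|-tt^+-(1-\delta t^2)\big|\le3\eta.\tag{19}$$

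Put $\bar t=\frac34\delta^{-1/2}$. Two consequences of (19) are needed.

(a) If $\frac12\sqrt\delta\le|t|\le\bar t$, then $0.4\le-tt^+\le1.01$, and so $|t^+|\ge\frac12\sqrt\delta$.

(b) If $1.9\le|t|\le\bar t$, then $|t^+|\le0.54$ and

$$\frac{|t^{++}|}{|t|}=\frac{-t^+t^{++}}{-tt^+}\ge\frac{\beta^{-1}-\delta}{\beta^{-1}-3\delta}\ge1+\gamma.$$

At time $N'$ we have $0.48\le|t|\le2.1<\bar t$ on $\Gamma'$. At one end $|t|\ge1.9$. At the other end $|t|\le0.51$, so there $|t|\ge1.9$ one step later.

Let $l>N'$ be the first time at which $|t|\ge\bar t$ somewhere on $\Gamma'$. By (a) and (b), this time exists, and $l-N'$ is bounded in terms of $\gamma$ alone. One of the two ends has $1.9\le|t_{l-1}|<\bar t$, and hence $|t_l|\le0.54$. We now pass to three successive subpaths.

First, take a subpath on which $(|t_l|-1)/(\bar t-1)$ runs from $0$ to $1$. On it, $\frac12\sqrt\delta\le|t_{l+1}|\le1.01$. By (19), $|t_{l+2}|\le1.1$ at one end, while at the other

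$$\sqrt\delta\,|t_{l+2}|\ge\frac34\cdot\frac{1-5\eta}{7/16+3\eta}>\frac32.$$

Second, take a subpath on which $\sqrt\delta\,|t_{l+2}|$ runs from $\frac34$ to $\frac32$. The sign of $t_{l+2}$ is constant on it. By (19), the values of $t_{l+3}$ at its ends have opposite signs and modulus at least $\frac12\sqrt\delta$.

Third, since $\varepsilon_{l+3}=o(1)$, we can take a subpath $\Gamma''$ on which

$$z:=\delta\,t_{l+3}/\varepsilon_{l+3}^2$$

runs from $\frac13$ to $3$.

**Step 4. The large step.** For the rest of the proof put

$$\varepsilon=\varepsilon_{l+3},\qquad \alpha=\tau_{l+3}/\varepsilon^2\asymp L^{-2},\qquad n^*=l+4.$$

We take $L$ so large that $\alpha$ is small. For fixed $L$, every $o(1)$ term is eventually at most $\alpha$. Note also that $\delta_{k+1}=O(\tau_{l+3})$ by (14).

Orient $w$ so that $y_{k+1}(l+3)=\varepsilon$. At time $l+3$,

$$g/\tau=(1+O(\varepsilon^2))u+\varepsilon w+(\beta z/\delta)\varepsilon^2w_k+O(\tau),\qquad p=u+O(\tau).$$

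Hence $h/\tau=\varepsilon w+(\beta z/\delta)\varepsilon^2w_k+O(\tau)$. It follows that $\nu=\varepsilon^{-2}(1+o(1))$ and $\mu=1+O(\alpha)$, so the step is regular. Since $\langle h,u\rangle=O(\tau^2)$, equation (8) gives $q=1+O(\alpha)$. Therefore

$$\varphi=O(\alpha),\qquad m(\beta_j)=\beta_j\varepsilon^{-2}(1+O(\alpha)).$$

By (15) and Lemma 4.1, property (M) persists. By (9), at time $n^*$,

$$y_{k+1}=-\varepsilon^{-1}(1+O(\alpha)),\qquad y_k=-\beta z/\delta+O(\alpha),\qquad y_j=O(\alpha)\quad(j<k).\tag{20}$$

As $w=\pm e+o(1)$, we conclude from (6) that

$$\langle x_{n^*},e\rangle^2\asymp\frac{\tau^2}{\varepsilon^2}\asymp\frac1{L^2N}.\tag{21}$$

**Step 5. Returning to a good path.** At time $n^*$ we have $\tau=O(\alpha\varepsilon^2)$. By (20),

$$\|g\|=\tau\varepsilon^{-1}(1+O(\alpha)),\qquad \|x\|=O(\tau/\varepsilon),\qquad \|p\|=1+o(1).$$

By (7), (15) and (20),

$$\langle g,p\rangle/\tau=1+\langle By,u\rangle-\langle g,x\rangle/\tau=1-\chi\beta z/\delta+O(\alpha).$$

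Here $|\chi\beta z/\delta|\le3\eta$. Thus $0.9\le\kappa/\tau\le1.1$ for large $L$. Since $\nu=(1-\kappa^2\|p\|^2/\|g\|^2)^{-1}$, we obtain

$$0.7\varepsilon^2\le\nu-1\le1.3\varepsilon^2,\qquad \mu=1+O(\tau).$$

So this step is regular too. As $|\langle h,x\rangle|\le\|g\|\|x\|=O(\alpha\tau)$, equation (8) gives $q=1+O(\alpha)$ and $\varphi=O(\alpha)$. For large $L$, therefore,

$$m(\beta_{k+1})=q(\nu-1+O(\tau))\in[\tfrac12\varepsilon^2,2\varepsilon^2],\qquad m(\beta_j)=-\delta_j+O(\alpha)\quad(j\le k).$$

Property (M) again persists, and at time $n^*+1$,

$$|y_{k+1}|\asymp\varepsilon,\qquad y_k=-\beta z+O(\alpha),\qquad y_j=O(\alpha)\quad(j<k).$$

In particular, $\rho=\beta^{3/2}z+O(\alpha)$.

Fix $L$ so that the preceding requirements hold and this last error is less than $0.01$. Then $G_{n^*+1}<-1$ at one end of $\Gamma''$ and $G_{n^*+1}>1$ at the other. Hence a subpath $\Gamma^*$ crosses at time $n^*+1$. On it,

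$$\tau(2+R^{(k+1)})=O(\tau/\varepsilon)=o(1),\qquad \beta_{k+1}-\beta_k\ge\gamma,$$

so $\Gamma^*$ is good. We have $N\le n^*\le2N$. By (21), both conclusions hold for a sufficiently small $\theta\le\gamma/4$ which is independent of $i$. ∎

We return to an arbitrary constant parameter $\lambda>0$.

**Theorem 4.7.** *Let $H$ be infinite-dimensional, $A^{-1}$ compact and $\lambda_n=\lambda$. Let $N_i$, $i\in\Lambda$, satisfy (14), and let $0<\theta_i\to0$. Then there is a unit vector*

$$x_0=v+\sum_{i\in\Lambda}c_ie_i,\qquad \sum_{i\in\Lambda}e^{\theta_iN_i}|c_i|<\infty,$$

*with $v$ in the span of two basis vectors, such that for infinitely many $i\in\Lambda$ the sequence (1) satisfies*

$$\langle x_n,e_i\rangle^2\ge\theta_i/N_i\quad\text{for some }n\in[N_i,2N_i].$$

*Proof.* Replacing $A$ by $\lambda A$ preserves (14), so we may take $\lambda=1$. Let $\Gamma^0\subset V_0$ be the good path of Lemma 4.5, and let $r_0=1$.

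Given $\Gamma^{j-1}\subset V_{j-1}$ and $r_{j-1}>0$, take $\theta$ from Proposition 4.6. Choose $i=i_j\in\Lambda$, larger than all indices used before, so large that the proposition applies and

$$\theta_i\le\theta,\qquad e^{(\theta_i-\theta)N_i}\le r_{j-1}/2.$$

We obtain a good path $\Gamma^j$ in $V_j=V_{j-1}\oplus\mathbb Re_{i_j}$ and a time $n_j$. Property (ii) of the proposition is an open condition on the starting point in $H$. It therefore holds at all points within distance $r_j$ of $\Gamma^j$, for some $0<r_j\le r_{j-1}/2$.

Choose one point on each $\Gamma^j$. Their coefficients along $e_{i_j}$ are at most $\frac12r_{j-1}e^{-\theta_{i_j}N_{i_j}}$, so a subsequence converges in $H$ to a vector $x$ with the same bounds. For every $j$, the projection of $x$ onto $V_j$ lies on $\Gamma^j$. Hence $x\ne0$ and

$$\operatorname{dist}(x,\Gamma^j)\le\sum_{l\ge j}r_l/2\le r_j.$$

The vector $x_0=x/\|x\|$ has the required properties. ∎

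We can now prove the main result.

**Theorem 4.8.** *Let $A$ be a positive self-adjoint operator with compact inverse on an infinite-dimensional real Hilbert space, with eigenvalues $a_i$. Let $f$ be given by (2), and let $\lambda_n=\lambda>0$ in (1). For $0<s\le1$ and $\omega:(0,\infty)\to[0,\infty)$, the following are equivalent:*

(i) *$\sup_n\|A^{s/2}x_n\|<\infty$ for every $x_0\in\mathcal D(e^{\omega(A)})\cap C^\infty(A)$.*

(ii) *$\liminf_{i\to\infty}\omega(a_i)/a_i^s>0$.*

*In particular, if $\liminf\omega(a_i)/a_i=0$, there is a smooth $x_0\in\mathcal D(e^{\omega(A)})$ such that every $x_n$ is smooth, $\|x_n\|\to0$ and $\limsup f(x_n)=\infty$.*

*Proof.* If (ii) holds, then $\mathcal D(e^{\omega(A)})\subset\mathcal D(e^{rA^s})$ for some $r>0$. Theorem 3.1 gives (i).

If (ii) fails, choose $\Lambda$ along which $a_i>1$ and

$$1\ge t_i:=\frac{\omega(a_i)+\log^2a_i}{a_i^s}\to0.$$

Put $N_i=\lceil t_i^{1/2}a_i^s\rceil$ and $\theta_i=t_i^{1/4}$. Then (14) holds, because $N_i\ge\log^2a_i$ and $s\le1$. Moreover $\theta_iN_i\ge\omega(a_i)+\log^2a_i$. The vector $x_0$ of Theorem 4.7 therefore belongs to $\mathcal D(e^{\omega(A)})\cap C^\infty(A)$. At the times supplied by that theorem,

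$$\|A^{s/2}x_n\|^2\ge a_i^s\theta_i/N_i\ge\tfrac12t_i^{-1/4}$$

for large $i$, and the right-hand side tends to infinity. So (i) fails. The smoothness and strong convergence of the iterates follow from Theorem 3.1 and (5). ∎

**Theorem 4.9.** *Let $A$, $f$ and $\lambda$ be as in Theorem 4.8, and let $0<\epsilon_n\to0$. There is $x_0\in C^\infty(A)$ such that $f(x_n)\ge e^{\epsilon_nn}$ for infinitely many $n$.*

*Proof.* After enlarging $\epsilon_n$, we may assume that it is nonincreasing and that $\epsilon_n\ge n^{-1/2}$. For large $i$, let $N=N_i$ be the least positive integer with $N\sqrt{\epsilon_N}\ge\log a_i$. Then $N_i\to\infty$ and

$$(N-1)^{3/4}\le(N-1)\sqrt{\epsilon_{N-1}}<\log a_i\le N\sqrt{\epsilon_N}.$$

Thus (14) holds. Apply Theorem 4.7 with $\theta_i=\epsilon_{N_i}^{1/4}$. Since $\theta_iN_i/\log a_i\to\infty$, the vector $x_0$ is smooth. For infinitely many $i$ and some $n\in[N,2N]$,

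$$f(x_n)\ge\frac{a_i\theta_i}{2N}\ge\tfrac12N^{-9/8}e^{(N-1)\sqrt{\epsilon_N}}\ge e^{2N\epsilon_N}\ge e^{n\epsilon_n}.\qquad∎$$

**Example 4.10.** The theorems apply to the Dirichlet Laplacian on any nonempty bounded open subset of $\mathbb R^d$. On $H=L^2(0,\pi)$, let $f(x)=\frac12\int_0^\pi|x'|^2$ for $x\in H_0^1(0,\pi)$, and take $\omega(a)=a/\log(2+a)$. For each $\lambda>0$, Theorem 4.8 gives a starting point

$$x_0(t)=\sum_{j\ge1}c_j\sin jt,\qquad |c_j|\le C\exp\Big(-\frac{j^2}{\log(2+j^2)}\Big),$$

whose iterates tend to $0$ in $L^2$ and are unbounded in $H_0^1$. This $x_0$ is an entire function. By Theorem 3.1, no such example exists with $|c_j|\le Ce^{-rj^2}$ and $r>0$. Thus conclusion (ii) of [4, Theorems 3.2 and 3.3] fails without the boundedness of $\partial f$, even for a strongly convex quadratic functional and an entire starting point.

**Remark 4.11.** The blow-up concerns the iterates $x_n$, which are the subject of that conclusion. The auxiliary points satisfy $f(\tilde x_n)\le\|x_n\|^2/(2\lambda)\to0$. Our starting points are specially chosen, and we make no claim about typical ones. Theorem 4.8 characterizes boundedness of the energy. For its convergence to $0$, one borderline case remains: if $x_0\in\mathcal D(e^{rA})$ for some but not all $r>0$, we have not determined whether the bounded sequence $\{f(x_n)\}$ must tend to $0$.
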